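# The Cost of Few Survey Rounds for Maximizing Influence in an Unknown Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a social network is unknown, it must be surveyed before an intervention can be targeted. Surveys are run in rounds, and whom to interview can depend only on the answers from earlier rounds. We study the worst-case approximation ratio for choosing $K$ seeds in an undirected $n$-node network after $r$ rounds of node queries. Our main result is that, with propagation probability 1, an algorithm which queries any fixed fraction of the nodes, even 99%, has ratio $\tilde O(r\sqrt{K/n})$. For polylogarithmic $r$, this is within polylogarithmic factors of the guarantee of random seeding. If $K$ is also polylogarithmic, a constant ratio requires querying all but $\tilde O(n^{3/4})$ nodes. When the queried fraction is a constant below one half and $rK\le n/\log n$, we determine the optimal ratio: it is $\sqrt{rK/n}$, up to a factor $O(\sqrt{\log n})$ in either direction. The matching algorithm works for every known propagation probability.

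## 1 Introduction

A health worker who wants to recruit influential peer leaders rarely has a map of the social network. Wilder et al. (2018) modeled this task as *exploratory influence maximization*: an algorithm pays to see the neighbors of individual nodes and then chooses seeds. Their ARISEN algorithm has an approximation guarantee on stochastic block models with community structure. They justify restricting the graph with a hardness theorem, which they interpret to mean that general graphs have to be surveyed nearly in full.

That theorem proves considerably less. It hides a clique of $\log n$ nodes and shows that $O(n^{1-\epsilon})$ queries yield ratio $o(1)$. Every algorithm has ratio at least $1/\log n$ on this instance, and one random survey of 1% of the nodes solves it with high probability. In fact, no instance can force a ratio below $\Omega(1/\log n)$ on a fully sequential algorithm with that budget (Theorem 3 below).

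Field surveys, however, are not fully sequential. Many people can be interviewed in parallel, but following a referral means waiting for an earlier interview. ARISEN has the same structure: its random walks can run side by side, and they have polylogarithmic length. We therefore ask: *how much can a large survey achieve in a small number of rounds?*

We make three contributions. *First*, we show that with propagation probability 1 and polylogarithmically many rounds, querying 99% of the nodes improves on the worst-case guarantee of random seeding by only a polylogarithmic factor. For one seed, this raises the budget in the earlier theorem from $n^{1-\epsilon}$ to $0.99n$ and lowers the ratio to $\tilde O(n^{-1/2})$, an optimal exponent. *Second*, for budgets bounded below half of the nodes, we prove a sharper bound for every number of rounds. It extends to smaller propagation probabilities at a reduced budget. *Third*, we give an algorithm that matches the sharper bound up to a logarithmic factor when the budget is a constant fraction.

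## 2 Exploratory influence maximization in rounds

**Influence maximization:** The network is an undirected graph $G$ on $\{1,\dots,n\}$, with $n\ge3$. In the independent cascade model (Kempe, Kleinberg, and Tardos 2003), each edge is *live* independently with probability $q$. The influence $f(S)$ is the expected number of nodes joined to $S$ by live paths. For $1\le K\le n$, let $OPT=\max_{|S|\le K}f(S)$.

**Local information:** Querying a node reveals all of its neighbors. An *$(r,Q)$-algorithm* knows $n$, $K$ and $q$, and may be randomized. In each of $r\ge1$ rounds it queries a set of nodes chosen using the earlier answers. It queries at most $Q$ nodes on every run, where $1\le Q\le n$. It then outputs at most $K$ seeds, which need not have been queried.

Our hardness results allow arbitrary nodes to be queried and place no limit on computation. They therefore cover the Jump-Crawl model (Brautbar and Kearns 2010) used by Wilder et al. Our algorithm's queries are all jumps and crawls.

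**Objective:** An algorithm has ratio $\alpha$ if its output satisfies $\mathbb E[f(S)]\ge\alpha\, OPT$ on every $n$-node graph. All parameters may depend on $n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute, and $\tilde O$ hides powers of $\log n$.

**Hardness results:** We begin with budgets below one half.

**Theorem 1.** *Let $q=1$, $\epsilon>0$ and $Q\le(\frac12-\epsilon)n$. Every $(r,Q)$-algorithm has ratio*
$$O\left(\frac1\epsilon\sqrt{\frac{rK\log n}{n}}\right),$$
*even on disjoint unions of paths.*

Our main result applies to every budget short of a census.

**Theorem 2.** *Let $q=1$, $\epsilon>0$ and $Q\le(1-\epsilon)n$. Every $(r,Q)$-algorithm has ratio*
$$O\left(\frac{(r+\log^2n)\log n}{\epsilon^2}\sqrt{\frac Kn}\right),$$
*even on forests. In particular, a constant ratio requires $n-Q=\tilde O(r^{1/2}K^{1/4}n^{3/4})$.*

**Corollary 1.** *Let $0<q\le1$ and $Q\le qn/(72\ln n)$. Every $(r,Q)$-algorithm has ratio $O\big(\log n\,\sqrt{rK/(qn)}\big)$.*

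**Tightness:** Random seeding has ratio at least $\sqrt{K/(8n)}$ (Lemma 6). Hence Theorem 2 is tight up to polylogarithmic factors when $r$ and $1/\epsilon$ are polylogarithmic. For larger $r$ we have:

**Theorem 3.** *Let $\delta=Q/(n\ln n)$. For every $q$, there is a polynomial-time $(r,Q)$-algorithm with ratio $\Omega\big(\min\{\delta,\sqrt{\delta rK/n}\}\big)$.*

Suppose that $q=1$, $Q/n$ is a constant below $1/2$, and $rK\le n/\log n$. Theorems 1 and 3 then place the optimal ratio between $\Omega(\sqrt{rK/(n\log n)})$ and $O(\sqrt{rK\log n/n})$.

Above one half, our bounds leave a gap between $\sqrt r$ and $r$. We also do not know whether the exponent $3/4$ is optimal.

## 3 Related work

The closest results bound the total number of queries. Borgs et al. (2014) obtain ratio $\Omega(\beta)$ in time $O(\beta(m+n)K\log n)$ on graphs with $m$ edges. They also prove that $\Omega(\max\{\beta^2,\beta/K\}(m+n))$ time is needed. Eckles et al. (2019) extend the theorem of Wilder et al. by showing that a constant ratio requires $\Omega(n^2)$ edge queries. None of these bounds involves rounds. By Theorem 3, a bound that ignores rounds cannot give a polynomially small ratio at a linear node budget.

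Rounds of queries have been studied in property testing by Canonne and Gur (2017). Their graph lower bound uses unions of cycles and holds up to order $\sqrt n$ queries, where separate explorations do not meet. Our algorithms may see nearly every edge, so the difficulty is to control how explorations merge. We use two standard tools. One is the encoding of a parity by straight and crossed pairs of paths (see, e.g., Verbin and Yu 2011). The other is counting by edge switchings (see, e.g., McKay and Wormald 1990). The main new step is Lemma 5, which shows that queries cannot be aimed at the hidden edges of a path inside a random tree.

Our algorithm uses the sampling method of Borgs et al. Cutting off large samples and covering them with random seeds appears in Eckles et al. Seddighin (2026) and Zhang (2026) give running times independent of $K$. We claim no novelty for the sampling step. What it needs here is Lemma 7, which bounds the loss from stopping cascades after $r$ steps. Sadeh, Cohen, and Kaplan (2020) bound this loss when activation paths are short on average. We need no such assumption, and our proof conditions on layers in the manner of Hammersley (1957).

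## 4 The hard networks

When $q=1$, the task is to seed large components. We build many candidate components and make a few of them large. Telling which are large requires tracing certain long paths completely.

For Theorem 1 these are bare paths. For Theorem 2 we bury each path in a random tree. Informally, a random tree on $t$ nodes has a path of about $\sqrt t$ edges between two given nodes. A survey that misses an $\epsilon$ fraction of the nodes misses about an $\epsilon^2$ fraction of these edges. Crawling inward from the ends recovers only a constant number of them per round. So the path should stay hidden when $t$ is much larger than $r^2/\epsilon^4$. Section 5 proves this against adaptive queries.

### Wires, chains and rows

Fix integers $C\ge2$ and $h\ge2\log_2n$ such that
$$M=2hKC^2\le n/2.$$
Designate $2M$ nodes as *terminals*, and call the other $N=n-2M$ nodes *inner*. The terminals are arranged as follows.

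- A *cell* has four terminals: upper left, lower left, upper right and lower right.
- A *chain* is a sequence of $h$ cells. Edges join the upper and lower right terminals of each cell to the upper and lower left terminals of the next, respectively.
- A *row* is a sequence of $C$ chains. One edge joins the last upper right terminal of each chain to the first upper left terminal of the next.
- There are $K$ *groups*, each with $C$ rows.

These edges are fixed and known to the algorithm.

A *setting* $\sigma$ declares each cell *straight* or *crossed*. A straight cell pairs each left terminal with the right terminal at the same height. A crossed cell uses the other pairing.

Let $\mathcal F_\sigma$ be the set of forests on all $n$ nodes that have $M$ trees, each containing one pair and no other terminal. We call these trees *wires* and index them by their left terminals. The *spine* of a wire is the path from its left terminal to its right terminal. Let $\mathcal P_\sigma\subseteq\mathcal F_\sigma$ consist of the forests in which each wire equals its spine. Relabeling terminals shows that $|\mathcal F_\sigma|$ and $|\mathcal P_\sigma|$ do not depend on $\sigma$.

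### Planting the large components

Choose $z\in\{1,\dots,C\}^K$ uniformly. It specifies one *planted* row in each group. Choose $\sigma$ uniformly subject to this rule: a chain has an even number of crossed cells if and only if its row is planted. Finally, choose $F$ uniformly from $\mathcal P_\sigma$ (the *path model*) or from $\mathcal F_\sigma$ (the *tree model*).

The network $G$ consists of $F$ and the fixed edges. It is a forest, and in the path model it is a union of paths. The nodes of a chain are those of its $2h$ wires. A planted row contains a component made of $Ch$ wires. In any other row, each component meets at most two chains.

**Lemma 1.** *In either model, with probability at least $1-1/n$, every chain has at most $B=52n/(KC^2)$ nodes.*

*Proof.* Let $T_k$ count the possible wires on $k$ given inner nodes. This is $k!$ for paths and, by Cayley's formula, $(k+2)^k$ for trees. With $c=1$ and $c=e$ respectively,
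$$c(k+\tfrac12)\le T_{k+1}/T_k\le c(k+3).$$
For trees, the ratio is $(k+3)(1+\frac1{k+2})^k$. The lower bound follows from $(1+1/x)^{x+1/2}\ge e$ and Bernoulli's inequality, which give
$$\left(1+\tfrac1{k+2}\right)^k\ge e\left(1-\tfrac1{k+3}\right)^{5/2}\ge e\left(1-\tfrac5{2(k+3)}\right).$$

Let $D_j(s)$ count the ways to build $j$ given wires from $s$ given inner nodes. Summing over the wire that receives one additional node gives
$$c(s+j/2)\le D_j(s+1)/D_j(s)\le c(s+3j).$$

Put $g=2h\le M/4$ and $t=n/M$. The number $X$ of inner nodes in a given chain satisfies $\Pr[X=k]\propto\binom NkD_g(k)D_{M-g}(N-k)$. For $24gt\le k<N$,
$$\frac{\Pr[X=k+1]}{\Pr[X=k]}\le\frac{k+3g}{k+1}\cdot\frac{N-k}{N-k-1+(M-g)/2}\le\frac{1+1/(8t)}{1+1/(4t)}\le e^{-1/(10t)}.$$
Thus $\Pr[X=k]\le e^{-5h}\le n^{-10}$ for each $k\ge50gt$. Take a union bound over $k$ and over chains. Adding the $2g$ terminals, each chain has at most $52gt=B$ nodes. □

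## 5 Theoretical analysis

We fix the algorithm's random bits, since our bounds will hold for every choice of them. We split its rounds into a total of $R$ *batches*, padding with empty batches if necessary. Each batch consists of previously unqueried nodes and is determined by the transcript so far.

At any time, let $U$ be the set of unqueried nodes. Changing edges with both ends in $U$ does not change the transcript. Given $\sigma$ and the transcript, $F$ is uniform among the forests of its model that are consistent with the transcript.

A *gap* is a spine edge with both ends in $U$. A wire with no gap is *exposed*. The transcript determines which wires are exposed. A run is *safe* if, at its end, every chain has a cell in which neither wire is exposed.

**Lemma 2.** *In either model, if the run is safe with probability at least $1-2/n$, then $\mathbb E[f(S)]\le(318/C)\,\mathbb E[OPT]$.*

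*Proof.* Consider a cell with two unexposed wires. Let $xy$ and $x'y'$ be their first gaps, written from left to right. Replace these edges by $xy'$ and $x'y$. This operation is an involution that changes the cell between straight and crossed. It preserves the transcript, the set of exposed wires, and the node set of every chain.

Given $z$ and $z'$, apply the operation to the first eligible cell of each chain whose parity must change. This is a bijection from safe outcomes under $z$ to safe outcomes under $z'$. All outcomes are equally likely. So $z$ remains uniform after conditioning on safety, the transcript, and the node sets of the chains.

This information determines the seeds and their rows. Each seed therefore lies in a planted row with conditional probability $1/C$. If all chains have at most $B$ nodes, its component has expected size at most $CB/C+2B=3B$. By Lemma 1,
$$\mathbb E[f(S)]\le3KB+n\cdot\frac3n\le\frac{159n}{C^2}.$$

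Given $\sigma$, every wire has expected size $n/M$ by symmetry. Seeding the $K$ planted components gives $\mathbb E[OPT]\ge KChn/M=n/(2C)$. □

We next give a sufficient condition for safety. Deleting the gaps cuts $F$ into trees, which we call *segments*. A *middle segment* is one with no terminal. It meets two gaps, at its *left port* and *right port*, which may be the same node. If there are $Y$ gaps, there are at least $Y-M$ middle segments.

Consider the segments just before a batch $A$. A middle segment is *touched* if one of its ports is in $A$. The batch is *calm* if there are at least $16RM$ middle segments and at most a quarter of them are touched.

**Lemma 3.** *In either model,*
$$\Pr[\text{the run is not safe}]\le\frac1n+\sum_{i=1}^R\Pr[\text{batch }i\text{ is not calm}].$$

*Proof.* Condition on $\sigma$ throughout. We first show that, given the transcript before a batch, any $k\ge1$ unexposed wires satisfy
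$$\Pr[\text{the batch is calm and exposes all }k\text{ wires}]\le(4R)^{-k}.\tag{1}$$

Condition also on the collection of segments with their labeled ports. This determines whether the batch is calm, so suppose that it is. Let there be $b$ middle segments and $M'$ unexposed wires. The remaining possibilities for $F$ correspond bijectively to arrangements of the middle segments in $M'$ ordered, possibly empty lists. Hence the list lengths form a uniform composition of $b$. Given the lengths, the order of the segments is uniform.

If a wire becomes exposed, then of any two consecutive segments in its list, at least one is touched. Exposing all $M'$ wires would require at least $(b-M)/2>b/4$ touched segments. So we may assume $k<M'$.

Any specified lengths $\ell_1,\dots,\ell_k$ for our $k$ lists have probability at most
$$\binom{b+M'-k-1}{M'-k-1}\Big/\binom{b+M'-1}{M'-1}\le(M/b)^k.$$
These lists contain $j=\sum_i\lfloor\ell_i/2\rfloor$ disjoint consecutive pairs. Any $j$ specified positions are all touched with probability at most $4^{-j}$. So every pair contains a touched segment with probability at most $2^{-j}$. Since $\sum_{\ell\ge0}2^{-\lfloor\ell/2\rfloor}=4$, summing over lengths gives $(4M/b)^k\le(4R)^{-k}$. This proves (1).

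Now let $J$ range over the sets formed by taking one wire from each cell of one chain. There are at most $n2^h$ such sets. Let $k_i(J)$ count the wires of $J$ that are unexposed after batch $i$. With $0^0=1$, define
$$\Phi_i(J)=\left(\frac{R-i}{4R}\right)^{k_i(J)},\qquad\Psi_i=\min\Big\{1,\sum_J\Phi_i(J)\Big\}.$$
By (1) and the binomial theorem,
$$\mathbb E\big[\Phi_i(J)\,\mathbf 1\{\text{batch }i\text{ is calm}\}\mid\text{transcript before batch }i\big]\le\Phi_{i-1}(J).$$
By concavity, $\mathbb E[\Psi_i]\le\mathbb E[\Psi_{i-1}]+\Pr[\text{batch }i\text{ is not calm}]$. Finally, $\Psi_0\le n2^h4^{-h}\le1/n$, and $\Psi_R=1$ whenever the run is not safe. □

### Fewer than half of the nodes: $Q\le(\frac12-\epsilon)n$

In this case a simple count shows that many gaps survive.

*Proof of Theorem 1.* Use the path model with $h=\lceil2\log_2n\rceil$ and $R=r+\lceil4/\epsilon\rceil$. Set $C=\lfloor\sqrt{\epsilon n/(32RhK)}\rfloor$, so that $16RM\le\epsilon n$. If $C<2$, the theorem holds because every ratio is at most 1.

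All $n-M$ edges of $F$ are spine edges, and a query reveals at most two of them. So the number of middle segments is always at least
$$n-2M-2Q\ge\epsilon n\ge16RM.$$

Split each round into batches of $\lfloor\epsilon n/4\rfloor\ge\epsilon n/8$ nodes and at most one smaller batch. There are at most $R$ batches. Each touches at most $\epsilon n/4$ segments, so all are calm. Lemmas 2 and 3 bound the ratio by $318/C$. The theorem follows since $R=O(r/\epsilon)$. □

*Proof of Corollary 1.* Let $k=\lceil8\ln n/q\rceil$ and $n'=\lfloor n/k\rfloor$. Then $n'\ge qn/(18\ln n)\ge4Q$. The claim is trivial if $K>n'$.

Given a graph on $n'$ nodes, replace its nodes by cliques with fixed sizes between $k$ and $2k$ that sum to $n$. Replace each edge by a complete bipartite graph. The live edges of a clique fail to connect it with probability at most $\sum_{j\ge1}(ne^{-qk/2})^j\le2n^{-3}$. A bipartite graph has no live edge with probability at most $n^{-8}$. With probability at least $1/2$, none of these failures occurs.

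Hence the new optimum is at least $k/2$ times the original optimum at propagation probability 1. Any seed set has influence at most $2k$ times that of its projection to the original graph. Each query can be simulated by one query to the original graph. An algorithm with ratio $\alpha$ therefore yields one with ratio $\alpha/4$ on $n'$ nodes. Apply Theorem 1 with $\epsilon=1/4$. □

### General case: $Q\le(1-\epsilon)n$

Every forest has a vertex cover with at most $n/2$ nodes, so the budget now suffices to reveal every edge. We must show that the algorithm cannot tell where to spend it. We use the tree model, and first check that the spines are long.

**Lemma 4.** *Suppose $M\le n/10^4$. In the tree model, the total number $Y_0$ of spine edges satisfies $\Pr[Y_0\le\sqrt{Mn}/8]\le2ne^{-M/16}$.*

*Proof.* Let $\pi_j$ be the probability that exactly $j$ inner nodes lie on spines. In such a forest, choose one of the $N-j$ nodes $v$ off the spines and one of the $j+M$ spine edges $xy$. Delete the first edge $vw$ on the path from $v$ to its spine, and replace $xy$ by $xv$ and $vy$.

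The result has $j+1$ inner spine nodes. The operation can be undone given $v$ and $w$. Therefore
$$\pi_{j+1}(j+1)n\ge\pi_j(N-j)(j+M).$$

Let $s=\sqrt{M/n}$. For $j+1\le sn/4$, this gives $\pi_{j+1}\ge(1-s/2)(1+2s)\pi_j\ge(1+s)\pi_j$. So every $j\le sn/8$ has $\pi_j\le(1+s)^{1-sn/8}\le2e^{-M/16}$. Sum over these $j$. □

A uniformly random batch $A\subseteq U$ would reveal about a $2|A|/|U|$ fraction of the gaps. The next lemma shows that no choice of $A$ does much better, apart from a constant number of gaps per wire.

**Lemma 5.** *Let $0<\eta<1$ and $M\ge2/\eta$. In the tree model, condition on $\sigma$ and on any transcript, and fix $A\subseteq U$. Let $Y$ be the number of gaps, and let $Z$ be the number of gaps with an end in $A$. Then*
$$\Pr[Z\ge pY+5M]\le e^{-\eta M},\qquad\text{where }p=\frac{2|A|}{(1-\eta)^2|U|}.$$

*Proof.* We may assume $A\ne\emptyset$. Write $W=Z-pY$. Call a middle segment *light* if it has at most $\eta|U|$ nodes in $U$.

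We define a *move* on forests consistent with the transcript. Choose a light middle segment $\Gamma$ and a side, left or right, whose port $v$ is in $A$. Let $v'$ be the port on the other side, and choose any $w\in U\setminus\Gamma$. Delete the two gaps at $\Gamma$, join their outer ends $x$ and $y$, and add the edge $v'w$.

The move takes $\Gamma$ off its spine and hangs it from $w$. All changed edges lie inside $U$, so the new forest $F'$ is in $\mathcal F_\sigma$ and is consistent with the transcript. Also $Y(F')=Y(F)-1$ and $Z(F')\ge Z(F)-2$. Hence $W(F')\ge W(F)-2$.

*Moves out of $F$.* Suppose $W(F)\ge3M$, so in particular $Y(F)>0$. At least $Z$ pairs of a segment and a side have their gap end in $A$. At most $2M$ of these belong to segments with a terminal. At most $2/\eta\le M$ belong to middle segments that are not light. This leaves at least $pY$ pairs, each with at least $(1-\eta)|U|$ choices of $w$. So there are at least $2|A|Y(F)/(1-\eta)$ moves out of $F$.

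*Moves into $F'$.* A move into $F'$ is determined by the gap $xy$, the node $v\in A$, and the side. Indeed, the path from $v$ to $v'$ was a piece of spine with no gap, so none of its edges lies inside $U$. Thus $v'w$ is the first edge inside $U$ on the path in $F'$ from $v$ to its spine. Knowing this edge lets us undo the move. So there are at most $2|A|Y(F')$ moves into $F'$.

Give each move out of $F$ weight $1/Y(F)$. For $a\ge3M$, a forest with $W\ge a$ sends weight at least $2|A|/(1-\eta)$ to forests with $W\ge a-2$. Every forest receives weight at most $2|A|$. Since the conditional distribution is uniform,
$$\Pr[W\ge a]\le(1-\eta)\Pr[W\ge a-2].$$
Apply this $M$ times, starting from $a=5M$. □

*Proof of Theorem 2.* Set
$$\eta=\frac1{100\ln n},\qquad h=\lceil100\ln^2n\rceil,\qquad R=r+2h,\qquad C=\left\lfloor\frac{\epsilon^2}{1700R}\sqrt{\frac n{2hK}}\right\rfloor.$$
As before, we may assume $C\ge2$. Then $\sqrt M\le\epsilon^2\sqrt n/(1700R)$, $\eta M\ge8\ln n$, $\eta\epsilon n\ge1$ and $R<n$. In particular, Lemmas 4 and 5 apply.

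Split each round into batches of $\lfloor\eta|U|\rfloor$ nodes, using the current $U$, and at most one smaller batch. Let $x_i\le\eta$ be the fraction of $U$ queried in batch $i$. At least $\epsilon n$ nodes are never queried, so
$$\sum_ix_i\le\ln(1/\epsilon)\le\ln n.$$
A full batch has $x_i\ge\eta/2$. Hence there are at most $R$ batches.

Let $Y_i$ be the number of gaps after batch $i$, and let $p_i=2x_i/(1-\eta)^2\le2.05\eta$. By Lemmas 4 and 5, except with probability $(R+1)n^{-8}$,
$$Y_0>\sqrt{Mn}/8\qquad\text{and}\qquad Y_{i-1}-Y_i\le p_iY_{i-1}+5M\ \text{ for all }i.\tag{2}$$

Assume (2). Since $\eta\le1/100$, we have $-\ln(1-p_i)\le p_i/(1-p_i)\le(2+10\eta)x_i$. Therefore $\prod_i(1-p_i)\ge\epsilon^{2+10\eta}\ge\epsilon^2/2$, and
$$Y_R\ge\frac{\epsilon^2\sqrt{Mn}}{16}-5RM\ge100RM.$$

The sequence $Y_i$ is nonincreasing. So before batch $i$ there are at least $Y_{i-1}-M\ge0.99Y_{i-1}\ge16RM$ middle segments. Each touched segment meets a gap that the batch reveals. The number touched is thus at most
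$$2(p_iY_{i-1}+5M)\le0.15Y_{i-1}.$$
Hence (2) implies that every batch is calm.

By Lemma 3, the run is unsafe with probability at most $1/n+R(R+1)n^{-8}\le2/n$. Lemma 2 bounds the ratio by $318/C$, as required. □

## 6 A matching algorithm

The algorithm combines two strategies. Random seeds do well when $OPT$ is large. Otherwise, it is enough to optimize the first $r$ steps of the cascade, which can be simulated in $r$ rounds. In this section $q$ is arbitrary.

**Lemma 6.** *A uniformly random set of $K$ nodes has expected influence at least $\max\{K,\,OPT^2/(8n)\}$. Its ratio is therefore at least $\sqrt{K/(8n)}$.*

*Proof.* The seeds themselves contribute $K$. Fix the live edges, and let the optimal seeds reach $s$ nodes. These lie in at most $K$ components, so at least $s/2$ of them lie in components of size at least $s/(2K)$. Random seeds hit each such component with probability at least $1-e^{-s/(2n)}\ge s/(4n)$. They therefore reach at least $s^2/(8n)$ nodes in expectation. Average over the live edges using Jensen's inequality. □

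Let $f_r(S)$ be the expected number of nodes within live distance $r$ of $S$. Let $OPT_r=\max_{|S|\le K}f_r(S)$. The optimal seeds for $f$ may do poorly under $f_r$, but some other set does well.

**Lemma 7.** $OPT_r\ge\frac{1-1/e}2\min\{OPT,\,rK\}$.

*Proof.* Let $S^*$ be an optimal set of $K$ seeds, and let $a_v$ be the probability that it influences $v$. Define weights $w_v=\mathbf 1\{v\in S^*\}+a_v/r$. They sum to $K+OPT/r$.

Fix a node $u$. Let $L_j$ be the set of nodes at live distance $j$ from $u$, and let $H=L_0\cup\dots\cup L_r$. For $1\le j\le r$, condition on $L_0,\dots,L_j$. This examines only edges that touch $L_0,\dots,L_{j-1}$.

If these layers miss $S^*$, then $u$ is influenced only if some $v\in L_j$ reaches $S^*$ through unexamined live edges. For each $v$, this has conditional probability at most $a_v$. Hence
$$a_u\le\mathbb E\min\Big\{1,\ |S^*\cap H|+\sum_{v\in L_j}a_v\Big\}.$$
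Averaging over $j$ and using concavity gives $a_u\le\mathbb E\min\{1,w(H)\}$, where $w(H)=\sum_{v\in H}w_v$.

Draw $K$ seeds independently in proportion to $w$, and put $\theta=K/(K+OPT/r)\le1$. The seeds hit $H$ with probability at least
$$1-e^{-\theta w(H)}\ge(1-1/e)\,\theta\min\{1,w(H)\}.$$
Summing over $u$ gives $OPT_r\ge(1-1/e)\,\theta\,OPT$. Finally, $\theta\,OPT\ge\frac12\min\{OPT,rK\}$. □

**Algorithm 1**

1. With probability $1/2$, return a uniformly random set of $K$ nodes.
2. Choose $T$ uniformly among the powers of two in $[1,400n\ln n]$.
3. Jump to $T$ independent uniform nodes. From each, simulate an independent cascade for $r$ steps, querying one layer per round. Let $H_1,\dots,H_T$ be the sets reached. As soon as a set has more than $n/K$ nodes, stop it and replace it by $\emptyset$.
4. If Line 3 would exceed $Q$ queries, stop and return any $K$ nodes.
5. Return $K$ nodes chosen greedily to hit as many of the $H_i$ as possible.

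*Proof of Theorem 3.* We first show that the expected influence is $\Omega(\delta\,OPT_r)$. Let $H$ be a sample from Line 3 without the size cutoff, so that $f_r(S)=n\Pr[S\cap H\ne\emptyset]$. Let $\rho$ be the mean of $f_r$ over uniformly random $K$-sets. If $\rho\ge\delta\,OPT_r/3200$, Line 1 suffices. Assume otherwise.

We have
$$\rho\ge n\,\mathbb E\big[1-e^{-K|H|/n}\big]\ge\tfrac K2\,\mathbb E\min\{|H|,n/K\}.$$
So a sample costs at most $2\rho/K$ queries in expectation. It is discarded with probability at most $2\rho/n\le OPT_r/(2n)$.

Since $K\le OPT_r\le n$, with probability $\Omega(1/\log n)$ the quantity $\lambda=T\cdot OPT_r/n$ lies in $[200K\ln n,\,400K\ln n)$. Fix such a $T$. There are three ways to fail.

- The budget is exceeded. The expected query cost is at most $2T\rho/K\le Q/4$, so this has probability at most $1/4$.
- An optimal set for $f_r$ hits fewer than $\lambda/4$ samples. Its expected number of hits is at least $\lambda/2$, so a Chernoff bound gives probability at most $e^{-\lambda/16}$.
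- Some $K$-set with $f_r(S)\le OPT_r/48$ hits at least $\lambda/8$ samples. Chernoff and union bounds give probability at most $n^K2^{-\lambda/8}$.

With probability at least $1/2$, none of these occurs. The greedy set then hits at least $(1-1/e)\lambda/4\ge\lambda/8$ samples, so its influence exceeds $OPT_r/48$. This gives expected influence $\Omega(OPT_r/\log n)=\Omega(\delta\,OPT_r)$.

Combining this with Lemmas 6 and 7, the expected influence is
$$\Omega\Big(\max\big\{OPT^2/n,\ \delta\min\{OPT,rK\}\big\}\Big).$$
If $OPT\le rK$, the second term gives ratio $\Omega(\delta)$. Otherwise, the geometric mean of the two terms gives ratio $\Omega(\sqrt{\delta rK/n})$. □

Our hard networks are not drawn from the stochastic block model, so they leave ARISEN's guarantees intact. They show how much those guarantees owe to assumptions on the graph. Without such assumptions, when $q=1$, walks of polylogarithmic length cannot guarantee more than a polylogarithmic improvement on the ratio of random seeding, even if they visit 99% of the population.
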